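\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{thm}{section}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cro}{cr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[The size of matrix models for $q$-gaussians]{The size of matrix models for $q$-gaussians and distance $k$-graphs of hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

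\begin{abstract}
Let $0<|q|<1$. We prove that self-adjoint $N\times N$ random matrices whose averaged pair partition moments are all within $\eta$ of the $q$-gaussian values must satisfy
$\log_2N\ge(1-o(1))\log_2^2(1/\eta)/(8\log_2(1/|q|))$ as $\eta\to0$.
For $q=\pm\frac12,\pm\frac14,\pm\frac18,\dots$ this bound is attained, constant included, by the weighted hypercubes of Lee and Obata with an explicit choice of signs.
\end{abstract}

\maketitle

\section{Introduction}

Growing graphs provide concrete matrix models for many limit theorems of quantum probability. Lee and Obata \cite{LO12} used the baby Fock model \cite{Sp92, Bi97} to put weights on the distance $k$-graph of the $n$-cube. They showed that the normalized adjacency matrix $X_{n,k}$ converges in distribution to $H^q_k(G_q)$, the $k$-th $q$-Hermite polynomial of a $q$-gaussian variable \cite{BS91}. Their matrices are polynomials in $n$ symmetries $\gamma_1,\dots,\gamma_n$ which commute or anticommute at random. The irreducible blocks of these symmetries have size exponential in $n$, while the error is only polynomially small. For $q=0$ one can do far better, since $N\times N$ GUE matrices have error $O(N^{-2})$ in every moment.

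In this paper we ask how small such a model can be for $0<|q|<1$, when the $\gamma_i$ may be replaced by arbitrary self-adjoint random matrices. The central limit procedure depends only on the averaged moments $\bt(\pi)$ attached to pair partitions $\pi$, see \eqref{eq-t}, and these should be close to $q^{\cro(\pi)}$, where $\cro(\pi)$ is the number of crossings. Let $N_q(\eta)$ be the least matrix size for which they can all be within $\eta$ of these values. With logarithms to base $2$, we will show that
\begin{equation}\label{eq-intro}
\log N_q(\eta)\ge\frac{\log^2(1/\eta)}{8\log(1/|q|)}-O(\log(1/\eta)),
\end{equation}
and that \emph{equality holds in \eqref{eq-intro} for $q=\pm2^{-j}$, $j\ge1$}. The extremal example is again the model of Lee and Obata, with the random signs replaced by signs coming from a quadratic form over a finite field. For $n$ a power of $16^j$ it gives their theorem with error $O(1/n)$ and with blocks of size at most $n^{(\log n)/(8j)+1/2}$.

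The lower bound also has two forms which involve only moments of bounded order, both valid for all $0<|q|<1$. First, an $N\times N$ model of an infinite $q$-gaussian family has error at least $c(q,m)N^{-2/(m-3)}$ in the moments of order at most $2m$, $m\ge4$. So no single polynomial rate holds for all orders, in contrast with GUE. Second, for \emph{every} choice of signs, a polynomial rate in the theorem of Lee and Obata for the joint distribution of $X_{n,1},\dots,X_{n,5}$ forces blocks of size $n^{c\log n}$.

Other matrix models for $q$-gaussians include those of \'Sniady \cite{Sn01}, the strongly convergent models of Caspers and Chen \cite{CC26}, and Kikuchi matrices \cite{BKNPW26}. We know of no earlier superpolynomial lower bound for general models. The analogous quantity for groups is the hyperlinear profile of Slofstra and Vidick \cite{SV18}. For commuting and anticommuting symmetries our question concerns the $\F_2$-rank of a biased quasi-random matrix, and there the closest work is on approximate duality. See Ben-Sasson, Lovett and Ron-Zewi \cite{BLZ14}, whose iterated sumsets are a commutative relative of our argument, and \cite{LEE} for recent polynomial bounds. Monochromatic rectangles of density $2^{-O(\sqrt r)}$ in biased matrices of rank $r$ would give the order of magnitude in \eqref{eq-intro} for such symmetries, but neither the constant nor a bound for general matrices. Our main tool is a variant of the entropy gain inequality of Buscemi, Das and Wilde \cite{BDW16}.

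Section \ref{sec-prelim} contains the definitions and the known results that we use. We prove the lower bound in section \ref{sec-lower} and construct the small models in section \ref{sec-upper}. In section \ref{sec-hermite} we return to the distance $k$-graphs with arbitrary signs.

\section{Preliminaries}\label{sec-prelim}

Throughout, $0<|q|<1$, $\log=\log_2$ and $\lambda=\log(1/|q|)$. The letter $C$ denotes positive constants which depend only on $q$ and may change from line to line. We write $\Tr$ for the trace and $\tr$ for the normalized trace.

\subsection{Matrix models for $q$-gaussians}

A standard $q$-gaussian family $G_1,G_2,\dots$ has the moments \cite{BS91}
\[
\tau_q(G_{i(1)}\cdots G_{i(k)})=\sum_\pi q^{\cro(\pi)},
\]
where $\pi$ runs over the pair partitions of $\{1,\dots,k\}$ on whose pairs $i$ is constant. We write $G_q$ for a single member of the family. Its norm is $2/\sqrt{1-q}$.

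A {\it matrix model of size $N$} is a tuple $A=(A_1,\dots,A_n)$ of self-adjoint $N\times N$ random matrices whose entries have moments of all orders. The number $n$ and the joint law are arbitrary. For a pair partition $\pi$ of $\{1,\dots,2m\}$ we put
\begin{equation}\label{eq-t}
\bt(\pi)=\frac1{n^m}\sum_i\E\tr(A_{i(1)}\cdots A_{i(2m)}),
\end{equation}
where $i:\{1,\dots,2m\}\to\{1,\dots,n\}$ runs over the maps constant on the pairs of $\pi$. These are the weights of the generalized central limit theorem, see \cite{BS96}. We define
\[
\err_m(A)=\max\{|\bt(\pi)-q^{\cro(\pi)}|:\pi\text{ has at most $m$ pairs}\}
\]
and $\err(A)=\sup_m\err_m(A)$. Then $N_q(\eta)$ is the least size of a model with $\err(A)\le\eta$. Approximation in the usual sense implies approximation in this sense.

\begin{lem}\label{lem-moments}
If all mixed moments of $A_1,\dots,A_n$ of order at most $2m$, with respect to $\E\tr$, are within $\eta$ of those of $G_1,\dots,G_n$, then $\err_m(A)\le\eta+e^{m^2/n}-1$.
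\end{lem}
\begin{proof}
Let $\pi$ have $k\le m$ pairs. For the $G_i$ the average in \eqref{eq-t} equals $\sum_{\pi'}q^{\cro(\pi')}n^{|\pi\vee\pi'|-k}$, and the term $\pi'=\pi$ is $q^{\cro(\pi)}$. The sum of the other terms is bounded in absolute value by its value at $q=1$. For independent standard normal variables $g_i$ that value is
\[
n^{-k}\E(g_1^2+\cdots+g_n^2)^k-1=\prod_{l=0}^{k-1}(1+2l/n)-1\le e^{m^2/n}-1.\qedhere
\]
\end{proof}

\subsection{The baby Fock model and the distance $k$-graph of hypercubes}

Let $I$ be an ordered set with $n$ elements. A {\it choice of signs} is a symmetric function $\eps:I\times I\to\{\pm1\}$ with $\eps(i,i)=-1$. Let $\Gamma_n$ be the algebra generated by self-adjoint unitaries $\gamma_i$ subject to $\gamma_i\gamma_j=\eps(i,j)\gamma_j\gamma_i$ for $i\ne j$. The ordered products $\gamma_S$, $S\subseteq I$, form an orthonormal basis for the trace $\tau(\gamma_S)=\delta_{S,\emptyset}$. We call $|S|$ the degree of $\gamma_S$. When this basis is identified with the vertices of the $n$-cube, left multiplication by
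\[
X_{n,k}=n^{-k/2}\sum_{i_1,\dots,i_k\text{ distinct}}\gamma_{i_1}\cdots\gamma_{i_k}
\]
is the normalized adjacency matrix of a weighted graph on the distance $k$-graph \cite{LO12}.

For all $i,j\in I$ we write
\[
\gamma_i\gamma_j=\sigma(i,j)\gamma_j\gamma_i,\qquad\sigma(i,j)=(-1)^{b(i,j)},\qquad b(i,j)\in\F_2.
\]
Thus $\sigma$ differs from $\eps$ only on the diagonal, and $b$ can be any symmetric matrix with zero diagonal. Let $r$ be its rank over $\F_2$. A symplectic basis for $b$ yields $r/2$ commuting copies of $M_2$ and $n-r$ central generators. So $\Gamma_n$ is a direct sum of full matrix algebras, the {\it blocks}, all of size
\[
N(\eps)=2^{r/2}.
\]
Since $\tau$ is an average of the normalized traces of the blocks, $\gamma=(\gamma_i)$ is a matrix model of size $N(\eps)$. For the independent random signs of \cite{LO12}, the probability of rank at most $r$ is at most $2^{2nr}(\frac{1+|q|}2)^{n(n-1)/2}$. Hence their $N(\eps)$ is almost surely exponential in $n$.

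For a finite simple graph $F$ with edge set $E(F)$ we put
\[
T(F)=\E\prod_{\{a,c\}\in E(F)}\sigma(x_a,x_c),\qquad e(F)=T(F)-q^{|E(F)|},
\]
where the $x_a$ are independent and uniform in $I$. The commutation relations give $\bt(\pi)=T(F_\pi)$, where the vertices of $F_\pi$ are the pairs of $\pi$ and its edges are the crossings. Therefore
\begin{equation}\label{eq-graphs}
\err(\gamma)\le\sup_F|e(F)|.
\end{equation}
This error controls the rate in the theorem of Lee and Obata. Recall that $H^q_0=1$, $H^q_1(x)=x$ and $xH^q_k=H^q_{k+1}+[k]_qH^q_{k-1}$, where $[k]_q=1+q+\cdots+q^{k-1}$.

\begin{lem}\label{lem-rate}
For fixed $k_1,\dots,k_p$ and every choice of signs we have
\[
\tau(X_{n,k_1}\cdots X_{n,k_p})=\tau_q\big(H^q_{k_1}(G_q)\cdots H^q_{k_p}(G_q)\big)+O(\err(\gamma)+1/n).
\]
\end{lem}
\begin{proof}
A word in the $\gamma_i$ has trace zero unless every index occurs an even number of times. The words in which some index occurs at least four times contribute $O(1/n)$. So the left side is $\sum_\pi\bt(\pi)+O(1/n)$, where $\pi$ runs over the pair partitions with no pair inside one of the consecutive intervals of lengths $k_1,\dots,k_p$. By the linearization formula of \cite{ISV87}, the moment on the right is $\sum_\pi q^{\cro(\pi)}$ over the same partitions.
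\end{proof}

\subsection{Two operator inequalities}

Let $\theta>0$ and $f(x)=\log(1+x/\theta)$. This function is operator concave on $[0,\infty)$ and $f(0)=0$. So Jensen's operator inequality \cite{HP03} gives
\begin{equation}\label{eq-Jensen}
\sum_iV_i^*f(\rho)V_i\le f\Big(\sum_iV_i^*\rho V_i\Big)\qquad\text{for }\rho\ge0,\quad\sum_iV_i^*V_i\le1.
\end{equation}
For matrices $\rho\ge0$, $\rho'>0$ and a projection $P$, the monotonicity of relative entropy \cite{Li75} gives
\begin{equation}\label{eq-DP}
\Tr\rho(\log\rho-\log\rho')\ge\sum_{R\in\{P,1-P\}}\Tr(R\rho)\log\frac{\Tr(R\rho)}{\Tr(R\rho')},
\end{equation}
where a term with $\Tr(R\rho)=0$ is zero. Both sides change in the same way when $\rho$ or $\rho'$ is rescaled, so no normalization is needed.

\section{A lower bound for the size of matrix models}\label{sec-lower}

We first consider deterministic self-adjoint matrices $A_1,\dots,A_n\in M_N$. Let $\Hi=L^2(M_N,\tr)$, a Hilbert space of dimension $N^2$ on which $M_N$ acts by left multiplication. We put
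\[
\Phi(Y)=\frac1n\sum_iA_iYA_i,\qquad D=\Phi(1).
\]
Then $\Phi$ is a self-adjoint operator on $\Hi$ and $D$ is a positive semidefinite matrix. We regard the word $W_s=A_{i_s}\cdots A_{i_1}$, with $W_0=1$, as an $\Hi$-valued function of independent uniform indices $i_1,\dots,i_s$. Inner products and squared norms of such functions include the average over the indices. We set
\begin{equation}\label{eq-v}
v_s=\norm{(\Phi-q^s)W_s}^2+\norm{(D-1)W_s}^2.
\end{equation}
In a good model $v_s$ is small, so that $\Phi$ detects the length of a word. We will see that this forces the entropy of a random word to increase by about $\log(q^{2s}/v_s)$ with each new letter, while the total entropy cannot exceed $\log\dim\Hi$.

\begin{prop}\label{prop-entropy}
Let $p\ge1$ be an integer and $\eta>0$. If $\sum_{s=0}^{p+1}v_s\le(p+2)\eta$, then
\begin{equation}\label{eq-main}
2\log N\ge p\log(1/\eta)-\lambda p^2-Cp.
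\end{equation}
\end{prop}
\begin{proof}
We may assume $\eta\le1$. Put $\Sigma_s=\sum_{r=0}^s\sqrt{v_r}$. By the Cauchy--Schwarz inequality, $\Sigma_{p+1}\le3p\sqrt\eta$.

{\it Step 1: normalization.} Let $g(x)=\min(1,x^{-1/2})$, write $g=g(D)$, and put $B_i=gA_ig$. Then
\begin{equation}\label{eq-sub}
\frac1n\sum_iB_i^2=g\Phi(g^2)g\le gDg\le1.
\end{equation}
For $W'_s=B_{i_s}\cdots B_{i_1}$ and $i=i_{s+1}$ we have
\[
W'_{s+1}-W_{s+1}=B_i(W'_s-W_s)+gA_i(g-1)W_s+(g-1)W_{s+1}.
\]
Both $\sqrt x\,(1-g(x))$ and $1-g(x)$ lie between $0$ and $|x-1|$. So the three terms have norms at most $\norm{W'_s-W_s}$, $\sqrt{v_s}$ and $\sqrt{v_{s+1}}$, respectively. Also $\norm{W_{s+1}}=\norm{D^{1/2}W_s}\ge\norm{W_s}-\sqrt{v_s}$. By induction we get
\begin{equation}\label{eq-close}
\norm{W'_s-W_s}\le2\Sigma_s,\qquad\norm{W_s}\ge1-\Sigma_s.
\end{equation}

{\it Step 2: separating the lengths $s$ and $s+2$.} Let $\kappa=(1-q^2)/2$. For $0\le s<p$ let $P_s$ be the spectral projection of $\Phi$ for the set $\{x:|x-q^s|\le\kappa|q|^s\}$. Since $|q^{s+2}-q^s|=2\kappa|q|^s$, we have
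\[
\norm{(1-P_s)W_s}\le\frac{\sqrt{v_s}}{\kappa|q|^s},\qquad\norm{P_sW_{s+2}}\le\frac{\sqrt{v_{s+2}}}{\kappa|q|^s}.
\]
We define
\[
u_s=\sqrt\eta+\frac4\kappa\sum_{r=0}^{s+2}|q|^{-r}\sqrt{v_r}.
\]
Together with \eqref{eq-close}, the last two estimates give
\begin{equation}\label{eq-test}
\norm{P_sW'_s}\ge1-u_s,\qquad\norm{P_sW'_{s+2}}\le u_s-\sqrt\eta.
\end{equation}
Summing a geometric series we get $\sum_{s<p}|q|^su_s\le p\sqrt\eta+C\Sigma_{p+1}\le Cp\sqrt\eta$. By the concavity of the logarithm,
\begin{equation}\label{eq-sumu}
\sum_{s<p}2\log(1/u_s)\ge p\log(1/\eta)-\lambda p(p-1)-Cp.
\end{equation}

{\it Step 3: the entropy gain.} Here we adapt the proof of the entropy gain inequality of \cite{BDW16} to a map which need not preserve the trace. Define $\Li(\rho)=\frac1n\sum_iB_i\rho B_i$ for $\rho\in B(\Hi)$. This map is self-adjoint with respect to $\Tr$. Let $\rho_0$ be the projection onto the vector $1\in\Hi$ and let $\rho_s=\Li^s(\rho_0)$. Then $\Tr(P\rho_s)=\norm{PW'_s}^2$ for every projection $P$, and $\Tr\rho_s\le1$ by \eqref{eq-sub}.

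Let $\theta=\eta/N^2$, $f(x)=\log(1+x/\theta)$ and $J_s=\Tr\rho_sf(\rho_s)$. By \eqref{eq-Jensen} and \eqref{eq-sub},
\[
J_{s+1}=\Tr\rho_s\Li(f(\rho_{s+1}))\le\Tr\rho_sf(\rho_{s+2}).
\]
Therefore
\[
J_s-J_{s+1}\ge\Tr\rho_s\big(\log\rho_s-\log(\rho_{s+2}+\theta)\big).
\]
We apply \eqref{eq-DP} with $P=P_s$. We have $\Tr(\rho_{s+2}+\theta)\le2$, and \eqref{eq-test} gives
\[
\Tr P_s(\rho_{s+2}+\theta)\le(u_s-\sqrt\eta)^2+\eta\le u_s^2.
\]
Put $a=\Tr(P_s\rho_s)\in[0,1]$. Since $x\log x\ge-1$, we obtain $J_s-J_{s+1}\ge2a\log(1/u_s)-3$. If $u_s<1$, then $a\ge1-2u_s$ by \eqref{eq-test}. If $u_s\ge1$, we use $a\le1$. In both cases
\begin{equation}\label{eq-gain}
J_s-J_{s+1}\ge2\log(1/u_s)-7.
\end{equation}

{\it Step 4: the endpoints.} We have $J_0=\log(1+N^2/\eta)\le2\log N+\log(1/\eta)+1$. Let $z=\Tr\rho_p=\norm{W'_p}^2\le1$. By \eqref{eq-close}, $1-z\le6\Sigma_p\le18p\sqrt\eta$. The convexity of $x\log x$ and $\dim\Hi=N^2$ give
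\[
J_p\ge\Tr\rho_p\log(\rho_p/\theta)\ge z\log(z/\eta)\ge\log(1/\eta)-Cp,
\]
because $\sqrt\eta\log(1/\eta)$ is bounded. Hence $J_0-J_p\le2\log N+Cp$. It remains to sum \eqref{eq-gain} over $s<p$ and to use \eqref{eq-sumu}.
\end{proof}

Let $L=\log(1/\eta)\ge1$. For $p=\lfloor L/(2\lambda)\rfloor$ we have $pL-\lambda p^2\ge L^2/(4\lambda)-\lambda$. So for this $p$ the inequality \eqref{eq-main}, which is trivial if $p=0$, implies
\begin{equation}\label{eq-opt}
\log N\ge\frac{L^2}{8\lambda}-CL.
\end{equation}

\begin{thm}\label{thm-lower}
Let $0<|q|<1$ and $0<\eta\le1/2$, and let $A$ be a matrix model of size $N$. If $\err_{p+3}(A)\le\eta$ for an integer $p\ge1$, then \eqref{eq-main} holds. In particular,
\[
\log N_q(\eta)\ge\frac{\log^2(1/\eta)}{8\log(1/|q|)}-C\log(1/\eta).
\]
\end{thm}
\begin{proof}
The numbers $v_s$ are now random. For $k=0,1,2$ the inner product $\la\Phi^kW_s,W_s\ra$ is the average over all indices of
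\[
\tr(A_{i_1}\cdots A_{i_s}\,A_{j_1}\cdots A_{j_k}\,A_{i_s}\cdots A_{i_1}\,A_{j_k}\cdots A_{j_1}).
\]
Its expectation is $\bt(\pi)$ for a partition $\pi$ with $s+k$ pairs and $sk$ crossings. Likewise $\E\la D^kW_s,W_s\ra=\bt(\pi)$ for a non-crossing $\pi$ with $s+k$ pairs. When we expand the squares in \eqref{eq-v} the main terms cancel, and we get $\E v_s\le8\eta$ for $s\le p+1$. So $\sum_{s\le p+1}v_s\le8(p+2)\eta$ for some realization of $A$. We apply Proposition \ref{prop-entropy} to it with $8\eta$ in place of $\eta$, which only changes $C$. The last assertion is \eqref{eq-opt}.
\end{proof}

\begin{cor}\label{cor-lower}
Let $0<|q|<1$, and let the $A_i$ be self-adjoint $N\times N$ random matrices with moments of all orders and any joint law.
\begin{enumerate}
\item If $m\ge4$ and all mixed moments of order at most $2m$ of an infinite family $A_1,A_2,\dots$ are within $\eta$ of those of $G_1,G_2,\dots$, then $\eta\ge cN^{-2/(m-3)}$, where $c=c(q,m)>0$.
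\item If all mixed moments of order at most $\lambda^{-1}\log n+6$ of $A_1,\dots,A_n$ are within $1/n$ of those of $G_1,\dots,G_n$, then $\log N\ge(\frac1{8\lambda}-o(1))\log^2n$ as $n\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
We combine Lemma \ref{lem-moments} and Theorem \ref{thm-lower}. For (1) take $p=m-3$ and let $n\to\infty$. For (2) take $p=\lfloor\log n/(2\lambda)\rfloor$, so that $\err_{p+3}(A)\le C(\log n)^2/n$.
\end{proof}

\section{Weighted graphs on hypercubes with small blocks}\label{sec-upper}

We now return to the baby Fock model. We put
\[
\nu(x_1,\dots,x_s)=\E_y\,\sigma(y,x_1)\cdots\sigma(y,x_s),
\]
where all averages are over independent uniform elements of $I$. In every block we have $D=1$ and $\Phi(W_s)=\nu(i_1,\dots,i_s)W_s$, so that
\begin{equation}\label{eq-vnu}
v_s=\E(\nu(x_1,\dots,x_s)-q^s)^2.
\end{equation}
If $a$ is a vertex of degree $k$ in a graph $F$, let $R_a=\nu((x_c)_{c\sim a})-q^k$. Then $\E R_a^2=v_k$, and averaging over $x_a$ gives
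\begin{equation}\label{eq-one}
|e(F)-q^ke(F-a)|\le\E|R_a|.
\end{equation}
Let $a'\ne a$ be a vertex of degree $k'$ not adjacent to $a$. Averaging over both $x_a$ and $x_{a'}$ gives
\begin{equation}\label{eq-two}
|e(F)-q^ke(F-a)-q^{k'}e(F-a')+q^{k+k'}e(F-a-a')|\le\sqrt{v_kv_{k'}}.
\end{equation}
Indeed, the expression on the left is the expectation of $R_aR_{a'}$ times the product of $\sigma$ over the edges of $F-a-a'$.

\subsection{The case $q=\pm2^{-j}$}

Let $Q=2^j$ with $j\ge1$ and $q=\pm1/Q$. Let $\K=\F_{Q^2}$ and $\bar z=z^Q$, and let $\ell:\K\to\F_2$ and $\ell_0:\F_Q\to\F_2$ be the absolute traces. The function $\phi_0(z)=\ell_0(z\bar z)$ satisfies $\phi_0(z+w)=\phi_0(z)+\phi_0(w)+\ell(z\bar w)$. The norm $z\bar z$ takes each non-zero value in $\F_Q$ exactly $Q+1$ times, so $(-1)^{\phi_0}$ has mean $-1/Q$.

We take $z_0=0$ if $q<0$, and any $z_0$ with $\phi_0(z_0)=1$ if $q>0$. Then
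\[
\phi(z)=\phi_0(z+z_0)+\phi_0(z_0)=\ell_0(z\bar z)+\ell(z\bar z_0)
\]
satisfies
\begin{equation}\label{eq-phi}
\phi(0)=0,\qquad\phi(z+w)=\phi(z)+\phi(w)+\ell(z\bar w),\qquad\E_z(-1)^{\phi(z)}=q.
\end{equation}
For even $d\ge0$ let $\omega$ be a non-degenerate alternating bilinear form on $\K^d$. Our choice of signs is given by
\begin{equation}\label{eq-signs}
I=\K^d,\qquad n=Q^{2d},\qquad b(x,y)=\phi(\omega(x,y)).
\end{equation}
The matrix $b$ is symmetric since the characteristic is $2$, and its diagonal is zero. For fixed $y$, the entry $b(x,y)$ is an $\F_2$-linear function of the pair consisting of the Hermitian matrix $(x_l\bar x_{l'})_{l,l'}$ and the vector $x$. Hence $\rank b\le jd^2+2jd$, that is,
\begin{equation}\label{eq-size}
\log N(\eps)\le\frac{\log^2n}{8j}+\frac12\log n.
\end{equation}
For $q=-1/2$ this is the classical fact that the incidence matrix of points and hyperplanes over $\F_4$ has small $2$-rank, see \cite{Ha73}.

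An estimate by the second singular value of $\sigma$ would only give an error of order $n^{-1/2}$. To match the constant in Theorem \ref{thm-lower} we need the order $1/n$.

\begin{prop}\label{prop-error}
For the signs \eqref{eq-signs} and every finite simple graph $F$ we have $|e(F)|\le10Q^4/n$.
\end{prop}
\begin{proof}
We write $T_d$ and $e_d$ to show the dimension, and put $\zeta_d=Q^{4-2d}$. We prove $|e_d(F)|\le10\zeta_d$ for all even $d$ by induction on the number $m$ of vertices. This is trivial if $m\le1$ or $d=0$, so let $m,d\ge2$.

{\it Complete graphs.} Let $F=K_m$. Write $x_1=z$ and $x_2=z+y$, with $z,y$ independent and uniform. For $c\ge3$ put $\alpha_c=\omega(y,x_c)$, and let $w=\sum_{c\ge3}\bar\alpha_cx_c$. By \eqref{eq-phi}, the sum of $b$ over the edges meeting $\{1,2\}$ is
\[
\phi(\omega(z,y))+\ell(\omega(z,w))+\sum_{c\ge3}\phi(\alpha_c).
\]
Fix $y\ne0$. The event $\alpha=0$ has probability $q^{2(m-2)}$. On this event the average over $z$ gives the factor $q$, and the $x_c$ are independent and uniform in $y^\perp$. Since $\omega$ induces a non-degenerate form on $y^\perp/\K y$, this event contributes $q^{2m-3}T_{d-2}(K_{m-2})$.

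Given any value $\alpha\ne0$, the vector $w$ is uniform in an affine hyperplane. It therefore lies in $\K y$ with probability at most $Q^2/Q^{2d-2}=\zeta_d$. If $w\notin\K y$, then $(\omega(z,y),\omega(z,w))$ is uniform in $\K^2$ and the average over $z$ is zero. Finally, $y=0$ has probability $Q^{-2d}\le\zeta_d/16$. Since $\binom m2-\binom{m-2}2=2m-3$, we obtain
\[
|e_d(K_m)|\le Q^{3-2m}|e_{d-2}(K_{m-2})|+2\zeta_d.
\]
The first term on the right vanishes for $m=2,3$. For $m\ge4$ it is at most $10Q^{-5}\zeta_{d-2}\le5\zeta_d$.

{\it Graphs with a vertex $a$ of degree at most one.} If $a$ is isolated, then $e_d(F)=e_d(F-a)$. If $a$ has one neighbor $c$, then $R_a=0$ unless $x_c=0$. So \eqref{eq-one} gives $|e_d(F)|\le5\zeta_d+2Q^{-2d}\le10\zeta_d$.

{\it The remaining graphs.} By \eqref{eq-vnu},
\[
v_k=\E_{y,y'}\E_{x_1,\dots,x_k}\Big(\prod_l\sigma(y,x_l)-q^k\Big)\Big(\prod_l\sigma(y',x_l)-q^k\Big).
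\]
If $y,y'$ are linearly independent, the two products are independent with mean $q^k$, and the inner average is zero. Linear dependence has probability at most $(1+Q^2)Q^{-2d}\le\zeta_d$. Hence $v_k\le4\zeta_d$ for all $k$. Our graph has two non-adjacent vertices, both of degree at least two, so \eqref{eq-two} gives
\[
|e_d(F)|\le\Big(\frac14+\frac14+\frac1{16}\Big)10\zeta_d+4\zeta_d\le10\zeta_d.\qedhere
\]
\end{proof}

\begin{thm}\label{thm-sharp}
Let $q=\pm2^{-j}$ with $j\ge1$ an integer. Then, as $\eta\to0$,
\[
\log N_q(\eta)=\frac{\log^2(1/\eta)}{8j}+O(\log(1/\eta)),
\]
and the upper bound is attained by the signs \eqref{eq-signs}. For these signs the block size satisfies \eqref{eq-size}, and every fixed joint moment of the $X_{n,k}$ is within $O(1/n)$ of the corresponding moment of the $H^q_k(G_q)$.
\end{thm}
\begin{proof}
The lower bound is Theorem \ref{thm-lower} with $\lambda=j$. For the upper bound take the least even $d$ with $10Q^{4-2d}\le\eta$. Then $\log n=\log(1/\eta)+O(1)$, and we apply \eqref{eq-graphs}, Proposition \ref{prop-error} and \eqref{eq-size}. The last assertion follows from Lemma \ref{lem-rate}.
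\end{proof}

The same signs also give the right order of magnitude when all mixed moments are prescribed.

\begin{cor}\label{cor-sharp}
Let $q=\pm2^{-j}$ with $j\ge1$ an integer. The least size of self-adjoint random matrices $A_1,\dots,A_n$ satisfying the hypothesis of Corollary \ref{cor-lower}(2) is $n^{\Theta(\log n)}$.
\end{cor}
\begin{proof}
Only the upper bound remains. We use the signs \eqref{eq-signs} on $I=\K^d$, where $d$ is now a free parameter. By \eqref{eq-phi} we have $(-1)^{\phi(z)}=\sum_{u\in\K}c_u(-1)^{\ell(uz)}$ with $c_u=(-1)^{\phi(\bar u)}q$.

We insert this expansion in $T(F)$ for a graph with at most $m$ vertices. The terms are indexed by the symmetric matrices $u$ over $\K$ supported on the edges, and $u=0$ gives $q^{|E(F)|}$. In symplectic coordinates, $\sum_{a<c}u_{ac}\omega(x_a,x_c)$ is a sum of $d/2$ independent copies of the bilinear form with matrix $u$. So the corresponding character has mean $Q^{-d\rank u}$. There are at most $Q^{4ml}$ matrices $u$ of rank $l$. Hence for $d>4m$
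\[
|e(F)|\le2Q^{4m-d}|q|^{|E(F)|}.
\]
In one block put $A_i=|I|^{-1/2}\sum_{x\in I}g_{i,x}\gamma_x$, with independent standard normal variables $g_{i,x}$. The odd moments vanish. For partitions with $k\le m$ pairs we have $\sum_\pi|q|^{\cro(\pi)}\le(4/(1-|q|))^k\le8^m$. By Wick's formula the error in any moment of order at most $2m$ is therefore at most $2\cdot8^mQ^{4m-d}$. For $m=O(\log n)$ this is at most $1/n$ with some $d=O(\log n)$, and then $\log N=O(\log^2n)$.
\end{proof}

\subsection{Other values of $q$}

For general $q$ we do not reach the lower bound, but the exponential size can still be reduced considerably. For any choice of signs let
\[
\xi_s^2=\E\big(\nu(x_1,\dots,x_{s+1})-q\nu(x_1,\dots,x_s)\big)^2.
\]
Since $v_0=0$ and $\sqrt{v_{s+1}}\le|q|\sqrt{v_s}+\xi_s$, we have
\begin{equation}\label{eq-xi}
\sup_s\sqrt{v_s}\le(1-|q|)^{-1}\sup_s\xi_s.
\end{equation}

\begin{prop}\label{prop-general}
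Let $0<|q|<1$ and $L=\log(1/\eta)\ge2$. There is a choice of signs with $\err(\gamma)\le\eta$ and $\log N(\eps)\le L^{C\log L}$. If $(1-q)/2$ is a dyadic rational with reduced denominator $2^h$, we can have $\log N(\eps)\le CL^h$.
\end{prop}
\begin{proof}
Let $\varrho$ be the operator norm of the kernel $\sigma-q$ on $L^2(I)$, for the uniform probability. Then $\xi_s\le\varrho$. If $a$ is not isolated, \eqref{eq-one} and \eqref{eq-xi} give $|e(F)|\le|q||e(F-a)|+\varrho/(1-|q|)$. By induction, $\err(\gamma)\le\varrho/(1-|q|)^2$.

Let $M\ge2$ be an integer. Suppose that $P:\F_2^t\to\F_2$ is a non-constant polynomial with $t\le CM$, and that its {\it bias} $\E(-1)^P$ is within $2^{-M}$ of $q$. After a translation we have $P(0)=0$. With a non-degenerate alternating form $\omega$ on $\F_2^{4M}$, we put
\[
I=(\F_2^{4M})^t,\qquad b(x,y)=P(\omega(x_1,y_1),\dots,\omega(x_t,y_t)).
\]
Each row is a polynomial of degree at most $\deg P$ in $4Mt$ bits, so $\rank b\le(4Mt+1)^{\deg P}$. The kernel $(-1)^\omega$ has norm $4^{-M}$. Expanding $(-1)^P$ in characters, we get $\varrho\le2^{-M}+(1+4^{-M})^t-1\le C2^{-M}$. So $M=L+O(1)$ suffices.

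In the dyadic case we take for $P$ any function of $h$ bits with bias $q$. In general let $h=\lceil\log(M/(1-|q|))\rceil$, and write $2^h|q|=c_0+\sum_{l\ge1}c_l2^{-l}$ with $c_0\ge0$ an integer and $c_l\in\{0,1\}$ for $l\ge1$. Then $c_0+M\le2^h$. We let $h$ bits select one of $2^h$ polynomials in further variables $y_1,z_1,\dots,y_M,z_M$. Of these polynomials, $c_0$ are zero. For each $1\le l\le M$ with $c_l=1$, one of them is $y_1z_1+\cdots+y_lz_l$, which has bias $2^{-l}$. All others are $y_1$, which has bias zero. The resulting $P$ has degree at most $h+2$ and bias in $[0,|q|]$, within $2^{-M}$ of $|q|$. If $q<0$ we replace it by $P+1$.
\end{proof}

\section{The distance $k$-graphs with arbitrary signs}\label{sec-hermite}

Theorem \ref{thm-lower} uses moments whose order grows with $\log(1/\eta)$. In the baby Fock model the first five weighted graphs already force large blocks. We fix any choice of signs, write $X_k=X_{n,k}$ and $\norm Y_2^2=\tau(Y^*Y)$, and put
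\[
\Delta=\max_{1\le k\le5}\norm{X_k-H^q_k(X_1)}_2.
\]
Keeping the convention $\eps(i,i)=-1$, we define
\[
\mu(i_1,\dots,i_k)=\E_y\,\eps(y,i_1)\cdots\eps(y,i_k),\qquad U(i_1,\dots,i_k)=\mu(i_1,\dots,i_k)-q^k,
\]
and $\delta^2=\E U(a)^2+\E U(a,b)^2$. In this section $a,b,c$ denote elements of $I$. The smallness of $\delta$ is the degree and codegree condition for quasi-random graphs \cite{CGW89}.

\begin{lem}\label{lem-force}
We have $\delta^2\le C\Delta$.
\end{lem}
\begin{proof}
Let $\beta_i^*$ be the creation operator, which sends $\gamma_S$ to $\gamma_i\gamma_S$ if $i\notin S$ and to $0$ otherwise. Left multiplication by $\gamma_i$ is $\beta_i+\beta_i^*$, and for all $y,i$, equal or not,
\[
\beta_y\beta_i^*-\eps(y,i)\beta_i^*\beta_y=\delta_{y,i}.
\]
With $\beta^*=n^{-1/2}\sum_i\beta_i^*$ we have $X_k=(\beta^*)^k1$. Moving the annihilation operator to the right, we obtain the following form of the recurrence in \cite{LO12}:
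\[
Y_k:=X_1X_{k+1}-X_{k+2}-[k+1]_qX_k
=n^{-k/2}\sum_{i_1,\dots,i_k\text{ distinct}}\ \sum_{l=1}^kU(i_1,\dots,i_l)\gamma_{i_1}\cdots\gamma_{i_k}.
\]
On elements of degree $l$ the operator $\beta^*$ has norm at most $\sqrt{l+1}$, since its matrix has at most $n$ entries $\pm n^{-1/2}$ in each column and $l+1$ in each row. So left multiplication by $X_1$ is bounded by an absolute constant on elements of degree at most $5$. Taking adjoints, so is right multiplication. The recurrence for $H^q_k$ now gives $\norm{Y_k}_2\le C\Delta$ for $k\le3$.

Let $Z_k$ be the part of $Y_k$ with $l=k$. Then $Y_k-Z_k$ is the component of degree $k$ of $Y_{k-1}X_1$, where $Y_0=0$. Hence $\norm{Z_k}_2\le C\Delta$ for $k=1,2,3$.

Write $\eps_{ab}=\eps(a,b)$. The two orderings of $\gamma_a,\gamma_b$ add up to $(1+\eps_{ab})\gamma_a\gamma_b$. If $\eps_{ab}\eps_{bc}\eps_{ac}=1$, the six orderings of $\gamma_a,\gamma_b,\gamma_c$ add up to $2(1+\eps_{ab}+\eps_{bc})\gamma_a\gamma_b\gamma_c$, and this coefficient has absolute value at least $2$. It follows that the three functions
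\begin{equation}\label{eq-three}
U(a),\qquad(1+\eps_{ab})U(a,b),\qquad(1+\eps_{ab}\eps_{bc}\eps_{ac})U(a,b,c)
\end{equation}
have $L^2$-norms at most $C\Delta$. Repeated indices cause no error, because the factors in parentheses vanish on them.

It remains to control $U(a,b)$ on the pairs with $\eps_{ab}=-1$. Write $\approx$ for equality up to $C\Delta$. The first two functions in \eqref{eq-three} give
\[
\E\eps_{ab}\approx q,\qquad\E\eps_{ab}\eps_{ac}\approx q^2,\qquad\E\eps_{ab}U(a,b)\approx-\E U(a,b)=q^2-\E\mu(y)^2\approx0.
\]
Consequently
\begin{align*}
\E\eps_{bc}\mu(a,b,c)&=\E\eps_{bc}\eps_{yb}\eps_{yc}\mu(y)\approx q\,\E\eps_{bc}\mu(b,c)\approx q^4,\\
\E\eps_{ab}\eps_{ac}\mu(a,b,c)&=\E\eps_{ay}(q^2+U(a,y))^2\approx q^5+\E\eps_{ay}U(a,y)^2\approx q^5-\E U(a,y)^2.
\end{align*}
We multiply the third function in \eqref{eq-three} by $\eps_{bc}$ and average. This gives
\[
0\approx\E(\eps_{bc}+\eps_{ab}\eps_{ac})(\mu(a,b,c)-q^3)\approx-\E U(a,y)^2.
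\]
Finally, $\E U(a)^2\le2\E|U(a)|\le C\Delta$.
\end{proof}

\begin{lem}\label{lem-all}
We have $v_s\le C\delta^2$ for all $s\ge0$.
\end{lem}
\begin{proof}
Since $\mu(a,a)=1$, we have $\delta^2\ge(1-q^2)^2/n$. The functions $\mu$ and $\nu$ of at most two variables differ by at most $4/n$. So $v_1+v_2\le C\delta^2$ by \eqref{eq-vnu}. Expanding the square in the definition of $\xi_s$ gives $\xi_s^2=\E\,\nu(y,y')^s\psi(y,y')$, where
\[
\psi(y,y')=(\nu(y,y')-q^2)-q(\nu(y)-q)-q(\nu(y')-q).
\]
Here $\E\psi=\xi_0^2=v_1$ and $(\E\psi^2)^{1/2}\le\sqrt{v_2}+2\sqrt{v_1}$. For $|x|\le1$ we have $|x^s-q^{2s}|\le|x-q^2|/(1-q^2)$. Therefore
\[
\xi_s^2\le v_1+\frac{\sqrt{v_2}\,(\sqrt{v_2}+2\sqrt{v_1})}{1-q^2}\le C\delta^2,
\]
and we conclude by \eqref{eq-xi}.
\end{proof}

\begin{thm}\label{thm-hermite}
Let $0<|q|<1$ and $0<\eta\le1/2$. For any $n$ and any choice of signs such that $\norm{X_{n,k}-H^q_k(X_{n,1})}_2\le\eta$ for $k\le5$, we have
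\[
\log N(\eps)\ge\frac{\log^2(1/\eta)}{8\log(1/|q|)}-C\log(1/\eta).
\]
\end{thm}
\begin{proof}
By Lemmas \ref{lem-force} and \ref{lem-all}, in any block we have $v_s\le C\eta$ for all $s$. Proposition \ref{prop-entropy} gives \eqref{eq-main} for all $p$, with a larger constant, and hence \eqref{eq-opt}.
\end{proof}

\begin{cor}\label{cor-hermite}
Let $0<|q|<1$ and $\alpha>0$. Suppose that for a sequence of choices of signs with $n\to\infty$,
\[
\tau(X_{n,k_1}\cdots X_{n,k_p})=\tau_q\big(H^q_{k_1}(G_q)\cdots H^q_{k_p}(G_q)\big)+O(n^{-\alpha})
\]
whenever $1\le k_i\le5$ and $k_1+\cdots+k_p\le10$. Then $\log N(\eps)\ge(\frac{\alpha^2}{32\lambda}-o(1))\log^2n$.
\end{cor}
\begin{proof}
For $k\le5$ the number $\norm{X_{n,k}-H^q_k(X_{n,1})}_2^2$ is a fixed affine combination of these moments, and it vanishes at their limiting values. So Theorem \ref{thm-hermite} applies with $\eta$ a constant multiple of $n^{-\alpha/2}$.
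\end{proof}

\begin{rem}{\rm
\begin{enumerate}
\item For $q=\pm2^{-j}$, Theorem \ref{thm-sharp} and Corollary \ref{cor-hermite} show that the least block size for which the theorem of Lee and Obata holds with rate $O(1/n)$ is $n^{\Theta(\log n)}$, along the powers of $16^j$. In this formulation the two constants in the exponent differ by a factor of $4$.
\item The lower bounds concern the whole family of generators. They say nothing about the rate for a fixed number of $q$-gaussians, which for small $|q|$ are functions of free semicircular variables \cite{GS14}.
\item For other values of $q$ we have not closed the gap between Theorem \ref{thm-lower} and Proposition \ref{prop-general}. We do not know whether the growth of $N_q(\eta)$ depends on the arithmetic nature of $q$.
\end{enumerate}
}\end{rem}

\end{document}
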